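# A Short Proof that Variance-Weighted MDVI is Minimax Optimal in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitamura et al. (2023) state that variance-weighted least-squares mirror descent value iteration (VWLS-MDVI) finds an $\varepsilon$-optimal policy in a $d$-dimensional linear Markov decision process (MDP) from $\widetilde O(d^2H^3\varepsilon^{-2}\log(1/\delta))$ generative-model samples. Here $H$ is the effective horizon, $\delta$ is the failure probability, and $\varepsilon\le 1/H$. We give a short, self-contained proof of this guarantee, based on Bernstein's inequality for independent variables, one scalar recursion, and one pointwise quadratic inequality. The published algorithm needs two corrections: one iteration count must depend on $\varepsilon$, and the variance must be estimated from two regressed moments. We prove that the published variance estimator can force $\Omega(H^4\varepsilon^{-2})$ samples. With the corrections, the theorem holds with its original assumptions, accuracy range, and sample complexity.

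## 1 Introduction

Mirror descent value iteration (MDVI) is the basic model of reinforcement learning with Kullback–Leibler and entropy regularization (Geist et al., 2019). The regularization averages the errors of successive updates (Vieillard et al., 2020), and this makes MDVI nearly minimax optimal in tabular MDPs (Kozuno et al., 2022). Kitamura et al. (2023) carry the analysis over to linear MDPs by weighting each regression with an estimated variance. Their main result (Theorem 5.3 of their paper, formally Theorem J.1) matches the lower bound of Weisz et al. (2022) up to logarithmic factors.

Their proof is long. It expands the error along products of policy-dependent kernels, applies martingale inequalities conditionally on a chain of events, and develops a total variance bound for non-stationary policies. We ask: *how much of this machinery does the theorem need?*

Three observations replace it.

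1. MDVI is value iteration with a slowly varying error. Its distance to the optimum, its last increment, and its error therefore contract together.
2. Once the iterates are within distance $1$ of the optimal value $v_*$, averaging is needed only for the sampling error of the fixed function $v_*$. That error is a sum of independent variables.
3. The function $12H-v_*^2/H$ absorbs the remaining error at every nearly optimal action.

The published statement also has to be corrected. Its proof treats the conditional variance as linear in the features, whereas it is quadratic, and Section 5.3 shows that the theorem is false for the estimator built on this premise. We use the standard two-moment estimator on the same core set, at no extra sample cost. We also restore a missing $1/\varepsilon$ inside the logarithm of one iteration count. The MDVI updates, the three-stage structure, and the form of the output are unchanged.

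## 2 Related Work

**Table 1.** Ingredients of the two proofs.

| Task | Kitamura et al. (2023) | This paper |
|---|---|---|
| Concentration | Conditional Azuma–Hoeffding and martingale Bernstein inequalities | Bernstein's inequality for independent variables (Lemma A.1) |
| Control of the iterates | A boundedness induction and two error propagation lemmas | One scalar recursion (Lemma B.1) |
| Optimal power of $H$ | Total variance bound for non-stationary policies | One pointwise inequality (Lemma B.2) |

**Discounted Linear MDPs.** Taupin et al. (2022) and Liu et al. (2025) obtain $\widetilde O(d^2H^4\varepsilon^{-2})$ samples, the latter with an unweighted variant of MDVI. Apart from Kitamura et al. (2023), we know of no treatment of the rate $d^2H^3\varepsilon^{-2}$ under the present assumptions. Sharp plug-in analyses, such as that of Zurek and Chen (2026), concern tabular MDPs. There the empirical kernel is stochastic, while least-squares extrapolation uses signed weights.

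**Origins of the Techniques.** The algorithm and the weighted design are due to Kitamura et al. (2023), who build on the extrapolation bound of Lattimore et al. (2020) and the non-stationary policies of Scherrer and Lesner (2012). The averaged-error form of MDVI is used by Vieillard et al. (2020) and Kozuno et al. (2022). The latter also use increments of the averaged error in their last-policy analysis. Splitting a sampling error around $v_*$ or a reference function is standard (Sidford et al., 2018; He et al., 2023). The two-moment estimator is taken from Zhou et al. (2021) and Min et al. (2021).

Lemma B.2 is a one-step form of the total variance argument of Azar et al. (2013). Telescoping squared values appears in Li et al. (2020), and Chen et al. (2026) use a related explicit supersolution in a tabular algorithm. Our contributions are the joint contraction in Lemma B.1, the resulting short proof, and the counterexample.

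## 3 Preliminaries

An MDP has a measurable state space $\mathcal X$, a finite action space $\mathcal A$, a known reward $r:\mathcal X\times\mathcal A\to[-1,1]$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A generative model returns an independent sample of $P(\cdot\mid x,a)$ at any requested pair.

We write $\|\cdot\|$ for the supremum norm and read inequalities between functions pointwise. Let $Pv(x,a)=\int v(y)P(dy\mid x,a)$ and $\sigma(v)=\sqrt{Pv^2-(Pv)^2}$. Standard deviation is a seminorm, so
$$\sigma(v)\le\|v\|,\qquad |\sigma(v)-\sigma(v')|\le\|v-v'\|. \tag{1}$$
The optimal values satisfy $q_*=r+\gamma Pv_*$, $v_*=\max_a q_*(\cdot,a)$, and $\|v_*\|,\|q_*\|\le H$.

Policies are deterministic, and $(\pi q)(x)=q(x,\pi(x))$. Let $\pi_*$ be greedy for $q_*$. Given $\pi_0,\dots,\pi_k$, the non-stationary policy $\pi'_k$ plays $\pi_k,\pi_{k-1},\dots,\pi_1$ and then $\pi_0$ forever. Its value satisfies $-H\le v_{\pi'_k}\le v_*$ and, for $k\ge1$,
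$$v_{\pi'_k}=\pi_k(r+\gamma Pv_{\pi'_{k-1}}). \tag{2}$$

### 3.1 Linear MDP and Optimal Design

We make the two assumptions of Kitamura et al. (2023).

**Assumption 3.1 (Linear MDP).** There is a known map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ whose range is compact and spans $\mathbb R^d$, such that $r=\phi^\top\psi$ and $P(\cdot\mid x,a)=\phi(x,a)^\top\mu$. Here $\psi\in\mathbb R^d$ and $\mu$ is a vector of signed measures.

Thus $r$, and $Pv$ for every bounded $v$, are linear in $\phi$.

**Assumption 3.2 (Design oracle).** Given a bounded positive function $f$ on $\mathcal X\times\mathcal A$, an oracle returns a distribution $\rho$ whose support $\mathcal C$, the *core set*, has at most $u_{\mathcal C}=4d\log\log(d+4)+28$ pairs. The matrix
$$G=\sum_{z\in\mathcal C}\rho(z)\frac{\phi(z)\phi(z)^\top}{f(z)^2}$$
is invertible, and $\phi^\top G^{-1}\phi\le 2df^2$ everywhere.

Throughout, we fix
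$$\varepsilon\in(0,1/H],\qquad \delta\in(0,1),\qquad c=160000,\qquad \iota_K=\log(18u_{\mathcal C}K/\delta).$$

## 4 MDVI with Linear Function Approximation

### 4.1 The Weighted Least-Squares Algorithm

Given $f$ and its design, the weighted least-squares fit of a function $h$ on $\mathcal C$ is
$$Lh=\phi^\top G^{-1}\sum_{z\in\mathcal C}\rho(z)\frac{\phi(z)h(z)}{f(z)^2}.$$

**Algorithm 1: WLS-MDVI$(f,K,M)$.** Obtain the design for $f$, and set $Q_0=0$ and $V_0=v_0=0$. For $k=1,\dots,K$, draw $M$ fresh next states at each pair of $\mathcal C$, let $\widehat P_k$ be their empirical kernel, and set
$$Q_k=\gamma Q_{k-1}+(1-\gamma)L(r+\gamma\widehat P_kv_{k-1}),\qquad V_k=\max_aQ_k(\cdot,a),\qquad v_k=H(V_k-\gamma V_{k-1}).$$
Return $v_K$ and $\pi'_K$, where $\pi_k$ is greedy for $Q_k$.

This is WLS-MDVI of Kitamura et al. (2023) with their choice $\alpha=\gamma$. Their variables are $s_k=HQ_k$ and $w_k=HV_k$.

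### 4.2 The Extrapolation Bound

**Lemma 4.1.** If $h$ is linear in $\phi$, then $Lh=h$. For every $h$,
$$|Lh|\le\sqrt{2d}\,f\max_{z\in\mathcal C}\frac{|h(z)|}{f(z)}.$$

The proof is in Appendix A. The upper bounds use no other property of the linear map $L$. Since the lemma is invariant under scaling $f$, we may analyze a run with $f=1$ as a run with $f=H$.

### 4.3 Sample Complexity of WLS-MDVI

Call $f$ *admissible* if $\max\{\sigma(v_*),\sqrt H\}\le f\le H$. The constant $H$ is admissible. Admissible weights that also track $\sigma(v_*)$ give the optimal rate.

**Theorem 4.2 (WLS-MDVI with $f\approx\sigma(v_*)$).** Let $f$ be admissible with $f\le\sigma(v_*)+2\sqrt H$. If
$$K\ge3H\log(100H/\varepsilon)+1\quad\text{and}\quad M\ge c\,dH^2\varepsilon^{-2}\iota_K,$$
then $\|v_*-v_{\pi'_K}\|\le\varepsilon$ with probability at least $1-\delta/3$.

The proof is in Appendix B.

## 5 Variance-Weighted Least-Squares MDVI

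### 5.1 Learning the Weighting Function

An unweighted run gives a rough value estimate.

**Theorem 5.1 (WLS-MDVI with $f=1$).** If $f=1$, $K\ge3H\log(20H)$, and $M\ge c\,dH^3\iota_K$, then $\|v_K-v_*\|\le\sqrt H/2$ with probability at least $1-\delta/3$.

We turn this estimate into weights.

**Algorithm 2: VarianceEstimation$(v,M_\sigma)$.** Take the design and the map $L$ for the weight $1$. Draw $M_\sigma$ fresh next states at each core pair, with empirical kernel $\widehat P$. Compute
$$S=L\widehat Pv^2-(L\widehat Pv)^2 \tag{3}$$
and return
$$f=\min\bigl\{\sqrt{\max(S,0)}+\sqrt H,\ H\bigr\}. \tag{4}$$

**Theorem 5.2 (Accuracy of the weights).** If $\|v-v_*\|\le\sqrt H/2$ and $M_\sigma\ge c\,dH^2\iota_1$, then with probability at least $1-\delta/3$ the output is admissible and satisfies $f\le\sigma(v_*)+2\sqrt H$.

These two theorems are proved in Appendices B and C.

### 5.2 Combining the Three Stages

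**Algorithm 3: VWLS-MDVI.**

1. Run WLS-MDVI$(1,K,M)$ to obtain $v_K$.
2. Run VarianceEstimation$(v_K,M_\sigma)$ to obtain $f$.
3. Run WLS-MDVI$(f,\widetilde K,\widetilde M)$ and return its policy $\pi'$.

**Theorem 5.3 (Sample complexity of VWLS-MDVI).** Let $(K,M)$, $M_\sigma$, and $(\widetilde K,\widetilde M)$ satisfy the lower bounds in Theorems 5.1, 5.2, and 4.2, respectively. Then $\|v_*-v_{\pi'}\|\le\varepsilon$ with probability at least $1-\delta$. With the smallest such parameters, the number of samples is
$$\widetilde O\bigl(d^2H^3\varepsilon^{-2}\log(1/\delta)\bigr).$$

The proof is in Appendix C.

The values of $K,M,M_\sigma,\widetilde M$ in Theorem J.1 of Kitamura et al. (2023) meet these conditions for large enough absolute constants. Their $\widetilde K=\lceil3H\log(c_1H)+1\rceil$ must be read as $\lceil3H\log(c_1H/\varepsilon)+1\rceil$, in line with Kozuno et al. (2022). Some dependence on $\varepsilon$ is necessary: in a deterministic tabular MDP, $Q_k(x,\cdot)$ ignores all rewards more than $k$ steps from $x$.

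### 5.3 Negative Result for Direct Regression of the Variance

In place of (3), the published algorithm uses $S=L\widehat{\mathrm{Var}}$, where
$$\widehat{\mathrm{Var}}(z)=\frac1{2M_\sigma}\sum_{m=1}^{M_\sigma}\bigl(v(y_m)-v(y'_m)\bigr)^2$$
and $y_m,y'_m$ are independent samples of $P(\cdot\mid z)$. The proof of its accuracy (Lemma I.2 there) assumes that $\sigma(v)^2$ is linear in $\phi$, which fails because of the term $(Pv)^2$. No other proof can close this gap.

**Proposition 5.4.** Let $H\ge4$ and $\varepsilon\in(0,1/H]$. There are two linear MDPs with $d=4$ and a valid design oracle with the following property. If VWLS-MDVI with $S=L\widehat{\mathrm{Var}}$ and any fixed parameters is $\varepsilon$-optimal with probability at least $3/4$ on both MDPs, then it uses at least $H^4/(1000\varepsilon^2)$ samples. Every design used in these runs is exactly G-optimal.

The proof is in Appendix D. It is not needed for Theorem 5.3.

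## 6 Conclusion

With a two-moment variance estimator, VWLS-MDVI attains the sample complexity announced by Kitamura et al. (2023), and the proof needs no martingale inequality or variance of a return. As in their work, the output is non-stationary, $\varepsilon$ is at most $1/H$, and the cost of computing designs is not counted.

## Appendix A: Regression and Concentration

**Proof of Lemma 4.1.** The first claim follows from the definition of $G$. For the second, Cauchy–Schwarz gives
$$(Lh)^2\le\sum_{z\in\mathcal C}\rho(z)\frac{(\phi^\top G^{-1}\phi(z))^2}{f(z)^2}\cdot\sum_{z\in\mathcal C}\rho(z)\frac{h(z)^2}{f(z)^2}.$$
The first sum equals $\phi^\top G^{-1}\phi\le2df^2$. The second is at most $\max_{\mathcal C}h^2/f^2$. ∎

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). If $X_i$ are independent and centered, with $|X_i|\le B$ and $\sum_i\mathbb EX_i^2\le s^2$, then for every $\iota>0$,
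$$\mathbb P\Bigl(\Bigl|\sum_iX_i\Bigr|>s\sqrt{2\iota}+\tfrac23B\iota\Bigr)\le2e^{-\iota}.$$

Write $N_k=L(\widehat P_k-P)$ for the noise operator of batch $k$.

**Lemma A.1.** Let $f\ge\sqrt H$, $0<\eta\le H^{-1/2}$, and $M\ge16d\iota/\eta^2$. Fix a function $g$ with $\|g\|\le H$ and $\sigma(g)\le f$. Fix weights $0\le\beta_j\le\beta\le1$ with $\sum_j\beta_j\le1$. With probability at least $1-2u_{\mathcal C}e^{-\iota}$,
$$\Bigl|\sum_j\beta_jN_jg\Bigr|\le\eta\sqrt\beta\,f .$$

*Proof.* At $z\in\mathcal C$, the quantity $\sum_j\beta_j(\widehat P_j-P)g(z)/f(z)$ is a sum of independent centered variables. Their total variance is at most $\beta/M$, and each is bounded by $2\beta H/(Mf(z))\le2\sqrt{\beta H}/M$. Since $M\ge H\iota$, with probability at least $1-2e^{-\iota}$ the sum has absolute value at most
$$\bigl(\sqrt2+\tfrac43\bigr)\sqrt{\beta\iota/M}\le\sqrt{8\beta\iota/M}.$$
A union bound over $\mathcal C$ and Lemma 4.1 give the bound $4f\sqrt{d\beta\iota/M}\le\eta\sqrt\beta f$. ∎

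## Appendix B: Proofs of Theorems 4.2 and 5.1

Step 1 defines a good event, after which the argument is deterministic. Step 2 bounds the iterates and proves Theorem 5.1. Step 3 gives the quadratic inequality, and Step 4 uses it to prove Theorem 4.2.

Throughout this appendix, $f$ is admissible and $\eta$ satisfies
$$0<\eta\le H^{-3/2}/36,\qquad M\ge16d\iota_K/\eta^2. \tag{5}$$

### B.1 The Good Event (Step 1)

Let $\mathcal E$ be the event that, for all $1\le k\le K$,
$$|N_kv_*|\le\eta f, \tag{6}$$
$$|N_k(v_{k-1}-v_*)|\le\|v_{k-1}-v_*\|\,\eta f/\sqrt H, \tag{7}$$
$$\Bigl|(1-\gamma)\sum_{j=1}^k\gamma^{k-j}N_jv_*\Bigr|\le\eta f/\sqrt H. \tag{8}$$

Each is an instance of Lemma A.1. For (6) and (8), take $g=v_*$ with $\beta=1$ and $\beta=1/H$, respectively. For (7), condition on the first $k-1$ batches. This fixes $h=v_{k-1}-v_*$, which is bounded because $\phi$ is. If $h\ne0$, take $g=\sqrt H\,h/\|h\|$ and $\beta=1$. Hence
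$$\mathbb P(\mathcal E)\ge1-6Ku_{\mathcal C}e^{-\iota_K}=1-\delta/3.$$

### B.2 Contraction of the Iterates (Step 2)

Set $Q_{-1}=0$ and $V_{-1}=0$. Define $\xi_k=\gamma N_kv_{k-1}$ and
$$E_0=-r,\qquad E_k=\gamma E_{k-1}+(1-\gamma)\xi_k. \tag{9}$$
Lemma 4.1 gives $L(r+\gamma\widehat P_kv_{k-1})=r+\gamma Pv_{k-1}+\xi_k$. Since $\gamma V_{k-2}+(1-\gamma)v_{k-1}=V_{k-1}$, induction on $k$ yields
$$Q_k=r+\gamma PV_{k-1}+E_k\qquad(k\ge0). \tag{10}$$

**Lemma B.1.** Let $\lambda=1-1/(3H)$. On $\mathcal E$, for $0\le k\le K$,
$$\max\{\|v_k-v_*\|,\ \|Q_k-q_*\|\}\le5H\lambda^k+18\eta H^2.$$

*Proof.* Define
$$Z_k=\|Q_k-q_*\|+H\|Q_k-Q_{k-1}\|+4H\|E_k\|.$$
Maximization over actions is nonexpansive, and $v_k=V_k+\gamma H(V_k-V_{k-1})$. So both norms in the statement are at most $Z_k$.

By (9), $H(E_k-E_{k-1})=\xi_k-E_{k-1}$. Thus (9) and (10) give, for $k\ge1$,
$$\begin{aligned}
\|Q_k-q_*\|&\le\gamma\|Q_{k-1}-q_*\|+\|E_{k-1}\|+\|\xi_k\|,\\
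H\|Q_k-Q_{k-1}\|&\le\gamma H\|Q_{k-1}-Q_{k-2}\|+\|E_{k-1}\|+\|\xi_k\|,\\
4H\|E_k\|&\le(4H-4)\|E_{k-1}\|+4\|\xi_k\|.
\end{aligned}$$
Adding these,
$$Z_k\le\Bigl(1-\frac1{2H}\Bigr)Z_{k-1}+6\|\xi_k\|.$$

By (6), (7), and $f\le H$, we have $\|\xi_k\|\le\eta H+\eta\sqrt H\,Z_{k-1}$. By (5), $6\eta\sqrt H\le1/(6H)$. Therefore
$$Z_k\le\lambda Z_{k-1}+6\eta H.$$
The claim follows from $Z_0\le5H$ and $1/(1-\lambda)=3H$. ∎

**Proof of Theorem 5.1.** Analyze the run with $f=H$ and $\eta=H^{-3/2}/100$, which satisfies (5). Since $\lambda^K\le e^{-K/(3H)}\le1/(20H)$, Lemma B.1 gives $\|v_K-v_*\|\le\frac14+0.18\sqrt H\le\sqrt H/2$ on $\mathcal E$. ∎

### B.3 A Quadratic Supersolution (Step 3)

Let $b=12H-v_*^2/H$, so that $0\le b\le12H$.

**Lemma B.2.** Suppose $f\le\sigma(v_*)+2\sqrt H$. If $v_*(x)-q_*(x,a)\le2$, then
$$f(x,a)/\sqrt H\le b(x)-\gamma Pb(x,a).$$

*Proof.* Evaluate all functions of pairs at $(x,a)$. We have $|Pv_*-q_*|=|(1-\gamma)Pv_*-r|\le2$, so $|Pv_*-v_*(x)|\le4$. Hence $v_*(x)^2-(Pv_*)^2\le8H$. Together with $(1-\gamma)Pv_*^2\le H$, this gives
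$$\sigma(v_*)^2\le\gamma Pv_*^2-v_*(x)^2+9H.$$
Using $t\le t^2+1$ with $t=\sigma(v_*)/\sqrt H$,
$$\frac f{\sqrt H}\le\frac{\sigma(v_*)^2}{H}+3\le12+\frac{\gamma Pv_*^2-v_*(x)^2}{H}=b(x)-\gamma Pb.\qquad ∎$$

### B.4 Proof of Theorem 4.2 (Step 4)

Take $\eta=\varepsilon/(100H)\le1/(100H^2)$, which satisfies (5), and work on $\mathcal E$. Let $n=\lceil H\log(1/\eta)\rceil$, so that $\gamma^n\le\eta$.

Consider $K-n\le k\le K$. Then $k\ge2H\log(1/\eta)$, so
$$\gamma^k\le\eta,\qquad\lambda^k\le\eta^{2/3}\le\frac1{20H}.$$
As $18\eta H^2\le\frac12$, Lemma B.1 gives $\|Q_k-q_*\|\le1$. Hence $v_*-\pi_kq_*\le2$, and Lemma B.2 applies to the actions of both $\pi_k$ and $\pi_*$.

**The error $E_k$.** Lemma B.1 and $\lambda-\gamma=2/(3H)$ also give
$$(1-\gamma)\sum_{j=1}^k\gamma^{k-j}\|v_{j-1}-v_*\|\le\frac12+\frac{5\lambda^k}{\lambda-\gamma}\le1. \tag{11}$$
Unrolling (9),
$$E_k=-\gamma^kr+\gamma(1-\gamma)\sum_{j=1}^k\gamma^{k-j}N_jv_*+\gamma(1-\gamma)\sum_{j=1}^k\gamma^{k-j}N_j(v_{j-1}-v_*).$$
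Each of the three terms is at most $\eta f/\sqrt H$ in absolute value. For the first, use $\gamma^k\le\eta$ and $f\ge\sqrt H$. For the second, use (8). For the third, use (7) and (11). Thus
$$|E_k|\le3\eta f/\sqrt H. \tag{12}$$

**The policy.** By (10) and (2),
$$\begin{aligned}
v_*-V_k&\le\pi_*(q_*-Q_k)=\pi_*\bigl(\gamma P(v_*-V_{k-1})-E_k\bigr),\\
V_k-v_{\pi'_k}&=\pi_k\bigl(\gamma P(V_{k-1}-v_{\pi'_{k-1}})+E_k\bigr).
\end{aligned}$$
Let $g_k$ be either of the two sequences on the left, and let $\nu_k$ be the corresponding policy, $\pi_*$ or $\pi_k$. By (12) and Lemma B.2,
$$g_k-3\eta b\le\gamma\,\nu_kP(g_{k-1}-3\eta b)\qquad(K-n<k\le K).$$
Since $\|V_{K-n}\|\le H+1\le2H$, we have $g_{K-n}\le3H$. Iterating $n$ times and using $0\le b\le12H$,
$$g_K\le3\eta b+3H\gamma^n\le39\eta H.$$
Adding the bounds for the two sequences gives $0\le v_*-v_{\pi'_K}\le78\eta H\le\varepsilon$. ∎

## Appendix C: Proofs of Theorems 5.2 and 5.3

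**Proof of Theorem 5.2.** Note that $\|v\|\le2H$. Apply Lemma A.1 with the constant weight $H$, a single batch, $\iota=\iota_1$, and $\eta=1/(64H)$ to the functions $v/2$ and $v^2/(4H)$. Since $L$ reproduces $Pv$ and $Pv^2$, with probability at least $1-\delta/3$,
$$|L\widehat Pv-Pv|\le2\eta H,\qquad|L\widehat Pv^2-Pv^2|\le4\eta H^2.$$
Then $|L\widehat Pv+Pv|\le6H$, so
$$|S-\sigma(v)^2|\le4\eta H^2+12\eta H^2=H/4.$$
Since $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ for $s,t\ge0$, the function $\sqrt{\max(S,0)}$ is within $\sqrt H/2$ of $\sigma(v)$. By (1), it is within $\sqrt H$ of $\sigma(v_*)$. Both claims now follow from (4), because $\sigma(v_*)\le H$ and $\sqrt H\le H$. ∎

**Proof of Theorem 5.3.** Each stage draws fresh samples. We may therefore apply Theorems 5.1, 5.2, and 4.2 in turn, each conditionally on the preceding stages. The total failure probability is at most $\delta$.

The number of samples is at most $u_{\mathcal C}(KM+M_\sigma+\widetilde K\widetilde M)$. For the smallest parameters, this is
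$$\widetilde O\bigl(d^2(H^4+H^2+H^3\varepsilon^{-2})\log(1/\delta)\bigr).$$
The last term dominates because $\varepsilon\le1/H$. ∎

## Appendix D: Proof of Proposition 5.4

We construct two MDPs in which the algorithm never samples the most informative transition, and then apply Le Cam's two-point argument.

**The MDPs.** Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and let $\zeta=(\frac35,\frac35,-\frac15,0)$. There are four states $x_0,x_+,x_-,x_\circ$ and four actions. The actions at $x_0$ have features $e_1,e_2,\zeta,e_4$. Every action at $x_+$ has feature $\zeta$, every action at $x_-$ has feature $e_3$, and every action at $x_\circ$ has feature $e_4$.

For $t\in\{0,\tau\}$, where $\tau=10\varepsilon/H^2$, put $p_t=\frac56(1-t)$ and
$$\mu_1=\mu_2=p_t\delta_{x_+}+(1-p_t)\delta_{x_-},\qquad\mu_3=\delta_{x_-},\qquad\mu_4=\delta_{x_\circ},\qquad\psi=\Bigl(\tfrac56,\tfrac56,0,1-\tfrac{2\varepsilon}H\Bigr),$$
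where $\delta_x$ is a point mass. The feature $\zeta$ has reward $1$ and next-state law $(1-t)\delta_{x_+}+t\delta_{x_-}$. Both models are therefore linear MDPs, with the same features and rewards.

The value of $x_+$ is $W_t=H/(1+\gamma Ht)$. The four actions at $x_0$ have values $\frac56W_t$, $\frac56W_t$, $W_t$, and $H-2\varepsilon$. We have $W_0=H$. Since $H\ge4$ and $\varepsilon\le1/H$,
$$H-W_\tau=\frac{10\gamma\varepsilon}{1+10\gamma\varepsilon/H}\ge4\varepsilon.$$
So an $\varepsilon$-optimal policy started at $x_0$ must choose the action with feature $\zeta$ when $t=0$, and must avoid it when $t=\tau$.

**The designs.** Fix pairs $z_i$ with $\phi(z_i)=e_i$, and let $\rho$ be uniform on them. Suppose $f$ depends only on the feature. The ratio $\phi^\top G^{-1}\phi/f^2$ then equals $4$ at each $e_i$. It is at most $4$ at $\zeta$ provided that
$$\Bigl(\sum_i\zeta_i^2f(e_i)^2\Bigr)^{1/2}\le f(\zeta). \tag{13}$$
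In that case $\rho$ is exactly G-optimal, because the mean of this ratio under any design is $d=4$. Let the oracle return $\rho$ whenever it is G-optimal, and any valid design otherwise.

Condition (13) holds for $f=1$, since $\|\zeta\|_2^2=19/25$. So the first two stages use $\rho$.

Write $\omega_i=\widehat{\mathrm{Var}}(z_i)\ge0$. The transitions at $z_3$ and $z_4$ are deterministic, so $\omega_3=\omega_4=0$. The published estimator is then $S=\phi^\top\omega$, which equals $\frac35(\omega_1+\omega_2)$ at $\zeta$. For the weights (4), Minkowski's inequality bounds the left side of (13) by
$$\sqrt{\tfrac9{25}(\omega_1+\omega_2)}+\|\zeta\|_2\sqrt H\le\sqrt{\tfrac35(\omega_1+\omega_2)}+\sqrt H.$$
That side is also at most $\|\zeta\|_2H\le H$. Thus (13) holds for every outcome of the samples, and the third stage uses $\rho$ too.

**The lower bound.** The algorithm queries only $z_1,\dots,z_4$. Samples at $z_3$ and $z_4$ have the same law in both MDPs. For a sample at $z_1$ or $z_2$, the Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is
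$$\frac{(p_\tau-p_0)^2}{p_0(1-p_0)}=5\tau^2.$$
The divergence between the laws of all $m$ samples is therefore at most $5m\tau^2$.

Success with probability $3/4$ on both MDPs forces these laws to have total variation distance at least $1/2$. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives $5m\tau^2\ge1/2$. Hence $m\ge H^4/(1000\varepsilon^2)$. ∎
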